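# ON UNIVERSAL DYNAMICS FOR MINIMAL TIME FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimal time functions in $\mathbb R^n$, $n\ge2$, whose set of directions generates a nonconvex cone. For a Baire-typical compact set of directions, every proper positive lower semicontinuous function agrees almost everywhere with the minimal time function to some closed target. For a compact connected smooth submanifold of the sphere without boundary, exactly one of the following holds: the generated cone is convex, or every proper nonnegative lower semicontinuous function can be approximated by minimal time functions uniformly outside a null set. We also find star bodies arbitrarily close to the unit ball for which a minimal time function takes the value $1$ on a set of positive volume.

**Keywords.** Minimal time function; Nonconvex dynamics; Level sets; Nikodym sets; Baire category.

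## 1. INTRODUCTION

For a closed *target* $\Omega\subset X:=\mathbb R^n$ and a compact *dynamics* $F\subset X$, the *minimal time function* is

$$T_\Omega^F(x):=\inf\{t\ge0:(x+tF)\cap\Omega\neq\emptyset\},\qquad x\in X.\tag{1.1}$$

For convex $F$, its generalized differentiation is well understood; see, e.g., [5, 14, 16, 17, 20]. The central formula of the theory is

$$\widehat\partial T_\Omega^F(\bar x)=\widehat N(\bar x;\Omega_r)\cap\{x^*:\sigma_F(-x^*)=1\},\qquad 0<r=T_\Omega^F(\bar x)<\infty.\tag{1.2}$$

Here $\widehat\partial$ and $\widehat N$ are the Fréchet subdifferential and normal cone, $\sigma_F$ is the support function, and $\Omega_r:=\{T^F_\Omega\le r\}$. Thus the dynamics imposes the same first-order equation on the minimal time functions of all targets.

Durea, Panţiruc and Strugariu [8] took $F$ to be a subset of the unit sphere, mostly assuming that $\operatorname{cone}F$ is convex. Nguyen and Qin [18] explained the role of this assumption. They showed that (1.1) depends only on $\widehat F:=[0,1]F$, and they extended (1.2) to dynamics for which $\widehat F$ is closed, bounded and convex. Their reduction leaves a basic question: if $\widehat F$ is not convex, what does the dynamics still impose on $T_\Omega^F$? One expects some constraint, because $T_\Omega^F$ decreases at least at unit speed along every optimal segment.

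In this paper, we show that, up to null sets, no constraint need survive. For a typical compact set $F$ of directions, and for every proper lower semicontinuous $g:X\to(0,\infty]$, there is a closed target with

$$T_\Omega^F\le g\ \text{ everywhere},\qquad T_\Omega^F=g\ \text{ almost everywhere}.\tag{1.3}$$

The set $F$ does not depend on $g$, and it can be found inside any prescribed continuum of directions. In fact, the whole set of hitting times can be prescribed (Theorem 3.1). As a consequence, the level set $\{T_\Omega^F=1\}$ can have positive volume even when $F$ is a star body close to the unit ball (Corollary 3.1).

We then consider compact connected smooth manifolds of directions without boundary. In this class the hypothesis of [18] is the exact dividing line: approximation of every $g$, uniformly outside a null set, is possible if and only if $\operatorname{cone}F$ is not convex (Theorem 3.2). This applies to every circle on the sphere of $\mathbb R^3$ that is not a great circle. For smooth $F$, approximation cannot in general be improved to equality (Example 3.2).

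The closest earlier results belong to geometric measure theory. They are Nikodym's set [19], Davies' covering theorem [7], and the prescribed projection theorems of Talagrand [21] and Falconer [10]. Nonlinear planar versions of the latter were obtained in [3, 4]; for curved Nikodym sets, see [1, 2]. We use the Venetian blind construction from this literature. Prescribed projection theorems decide *whether* a line or curve meets a set, whereas (1.3) requires the exact distance at which a cone first meets it. To control this distance, we combine a Nikodym property of $F$ with a second property, which hides the target points intended for one group of directions from all the others. The periodic sets used for this purpose are in the spirit of [9]. Baire category was used for Besicovitch sets by Körner [13].

## 2. NOTATIONS AND DEFINITIONS

Throughout, $X=\mathbb R^n$ is Euclidean and $n\ge2$. We write $\mathbb B$ for the closed unit ball, $\mathbb S$ for the unit sphere, and $d(x;E)$ for the distance from $x$ to $E$. In any Euclidean space, $|E|$ is the Lebesgue outer measure and $E^\gamma$ is the open $\gamma$-neighborhood of $E$. A function is *proper* if it is not identically $\infty$.

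A *target* is a nonempty closed set. A *set of directions* is a nonempty compact set $F\subset\mathbb S$. For such a set, $\widehat F=\mathbb B\cap\operatorname{cone}F$ is convex exactly when $\operatorname{cone}F$ is convex. The set of *hitting times* of $x$ is

$$H_\Omega^F(x):=\{t\ge0:(x+tF)\cap\Omega\ne\emptyset\}.$$

The map $H_\Omega^F$ has closed graph. Hence $T_\Omega^F$ is lower semicontinuous, and the infimum in (1.1) is attained when it is finite.

Let $f_1\neq f_2$ be unit vectors and $t>0$. The number $\max_i\|x+tf_i\|$ is at least $t\|f_1-f_2\|/2$ and at least $\|x\|-t$. So there is $\kappa>0$, depending only on $f_1,f_2$, such that

$$\max_{i=1,2}\|x+tf_i\|>\kappa(\|x\|+t)\qquad\text{for all }x\in X,\ t>0.\tag{2.1}$$

A *continuum* is a compact connected set with more than one point. Every nonempty relatively open subset of a continuum $M$ contains a continuum [15, Chapter V]. The nonempty compact subsets of $M$ form a complete space $\mathcal K(M)$ in the Hausdorff metric. A property holds for *typical* $F\in\mathcal K(M)$ if it holds outside a set of first category. It is standard that a typical $F$ is a Cantor set.

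Let $Y,P$ be locally compact metric spaces and let $\pi:Y\times P\to Y$ be the projection. A set $W\subset Y\times P$ *covers* a compact set $K\subset Y$ if $W$ is open and $K\subset\pi(W)$. We write $W'\Subset W$ if the closure of $W'$ is a compact subset of $W$. Compactness gives two facts.

- **(C1)** If $W$ covers $K$, then there are finitely many nonempty open boxes $Y_i\times U_i\Subset W$ whose union covers $K$. The $Y_i$ can be taken inside any given neighborhood of $K$. Each $U_i$ can afterwards be replaced by any nonempty open subset.
- **(C2)** If all $W_j$ cover $K$ and $W_{j+1}\Subset W_j$, then $\bigcap_jW_j$ is compact and its projection contains $K$.

A *smooth family* is a $C^\infty$ map $\Phi:Y\times P\to\mathbb R^d$, where $Y$ is a Euclidean space, $P$ is an $m$-dimensional manifold, $1\le m<d$, and each $\Phi(y,\cdot)$ is an immersion. Let $\Pi(y,p)$ be the matrix of the orthogonal projection onto the tangent plane of this immersion at $p$. Then $\Phi^{(1)}:=(\Phi,\Pi)$ is a smooth family with values in $\mathbb R^{d+d^2}$. We set $\Phi^{(k+1)}:=(\Phi^{(1)})^{(k)}$.

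Suppose that $\Phi^{(k)}(a)=\Phi^{(k)}(b)$. Write the immersed germs at $a$ and $b$ as graphs over the same $m$ linear coordinates. Then *the two graphs have the same derivatives up to order $k$ at their common point*. Indeed, the first derivative of a graph is a fixed smooth function of its tangent plane. This proves the case $k=1$, and it reduces the case $k$ to the case $k-1$ for $\Phi^{(1)}$.

Finally, let $F$ be a compact smooth submanifold of $\mathbb S$ without boundary. Let $\Delta(f)$ be the kernel of its second fundamental form in $\mathbb S$ at $f$. We use the *completeness theorem for relative nullity* [6, Chapter 7], [11]: if the least dimension $\ell$ of $\Delta$ is positive, then the open set where $\dim\Delta=\ell$ is foliated by entire great $\ell$-spheres whose tangent spaces are the spaces $\Delta(f)$.

## 3. MAIN RESULTS

We first record what convexity imposes. For one convex piece, the last assertion below is essentially known; compare [12].

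**Proposition 3.1.** *Let the set of directions $F$ be a countable union of compact sets $F_i$ with convex cones. Let $\Omega$ be a target and $T:=T_\Omega^F$. There is a countable set $D\subset X\setminus\{0\}$ such that, whenever $0<T(x)<\infty$, some $e\in D$ satisfies*

$$T(x+se)\le T(x)-s/2\qquad\text{for }0\le s\le T(x).\tag{3.1}$$

*Moreover, $|T^{-1}(S)|=0$ for every null set $S\subset(0,\infty)$.*

*Proof.* Choose $D$ to contain a dense subset of each $\operatorname{span}F_i$. Let $t=T(x)$ and $x+tf\in\Omega$, with $f\in F_i$. The convex set $\widehat F_i$ has interior in its span, so $f-e\in\frac12\widehat F_i$ for some $e\in D$. For $0\le s\le t$,

$$x+tf=x+se+(t-s)f+s(f-e)\in x+se+(t-s/2)\widehat F_i.$$

This proves (3.1).

Let $E_{e,k}$ consist of the points where $T$ is finite and the inequality in (3.1) holds for $0\le s\le1/k$. It is a Borel set, since by lower semicontinuity only rational $s$ need to be tested. On the intersection of $E_{e,k}$ with any segment $y+[0,1/k]e$, the function $T$ is injective and has a Lipschitz inverse. We may assume that $S$ is Borel, and then Fubini's theorem gives $|E_{e,k}\cap T^{-1}(S)|=0$. The countably many sets $E_{e,k}$ cover $T^{-1}(S)$. □

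Our constructions start from the classical Venetian blind lemma [10, 21]. We prove it in the form that we need. Put $p_\theta(u,z):=u-\theta z$ for $(u,z)\in\mathbb R^2$.

**Lemma 3.1.** *For every $\delta>0$, there are $\gamma>0$ and a set $E=E_*+(\mathbb Z\times\{0\})$, with $E_*\subset\mathbb R^2$ compact, such that*

(i) *$p_\theta(E)=\mathbb R$ for $|\theta|\le1/2$;*

(ii) *$|p_\theta(E^\gamma)\cap I|<\delta$ for $1\le\theta\le3$ and every interval $I$ of length one.*

*Proof.* Fix an integer $q>17/\delta$. Call the length of the $u$-projection of a segment its width. We construct sets $E_0,\dots,E_q$, where $E_j$ is a union of finitely many, say $n_j$, closed segments of slope $dz/du=j/q$. Put $\gamma_j:=1/(qn_j)$.

Start with $E_0=[0,1]\times\{0\}$. Given $E_j$, cut its segments into short pieces. Replace each piece by the segment with the same midpoint, slope $(j+1)/q$, and width multiplied by $1+1/q$. If the pieces are short enough, the resulting set $E_{j+1}$ lies in $\bigcap_{i\le j}E_i^{\gamma_i}$, since this open set contains $E_j$. The total width is always at most $(1+1/q)^q<3$.

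A segment of width $w$ and slope $s$ is mapped by $p_\theta$ onto an interval of length $w|1-\theta s|$, centered at the image of its midpoint. For $|\theta|\le1/2$,

$$0<1-\theta j/q\le(1+1/q)\bigl(1-\theta(j+1)/q\bigr).$$

Hence $[0,1]=p_\theta(E_0)\subset\dots\subset p_\theta(E_q)$.

For $\theta\in[1,3]$, choose $j$ with $|1-\theta j/q|\le3/q$. Since $p_\theta$ is $4$-Lipschitz,

$$|p_\theta(E_j^{\gamma_j})|\le9/q+8n_j\gamma_j=17/q<\delta.$$

Take $E_*:=E_q$ and $\gamma$ so small that $E_*^\gamma\subset\bigcap_{j\le q}E_j^{\gamma_j}$. □

Let $\Phi$ be a smooth family, let $G\subset Y\times P$ be open, and let $B\subset Y\times P$ be compact. We write $G\rhd B$ if, for every compact $K\subset Y$, every $W\subset G$ covering $K$, and every $\delta>0$, there is an open set $O\subset\mathbb R^d$ such that

$$W\cap\Phi^{-1}(O)\ \text{ covers }K,\qquad |\pi(B\cap\Phi^{-1}(O))|<\delta.\tag{3.2}$$

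The next auxiliary result is of the same type as those in [3, 4, 10]. We need it in higher dimensions and in the presence of tangencies, so we give a full proof. Theorem 3.1 uses only the case $k=1$.

**Lemma 3.2.** *Assume that for all $a\in G$ and $b\in B$ there is $k\ge1$ with $\Phi^{(k)}(a)\ne\Phi^{(k)}(b)$. Then $G\rhd B$.*

*Proof.* We first show that the relation $\rhd$ is local. It clearly passes to smaller sets. If $G\rhd B_1$ and $G\rhd B_2$, then $G\rhd B_1\cup B_2$: choose $O_1$ for $W$ and $B_1$, choose $O_2$ for $W\cap\Phi^{-1}(O_1)$ and $B_2$, and take $O_1\cap O_2$. If $G_i\rhd B$ for all $i$, then $\bigcup G_i\rhd B$: write $K$ as a finite union of compact sets $K_i\subset\pi(W\cap G_i)$, and take the union of the corresponding $O_i$. In both arguments $\delta$ is divided among finitely many terms.

It therefore suffices to find, for all $a\in G$ and $b\in B$, an open neighborhood $G_0$ of $a$ and a compact neighborhood $B_0$ of $b$ with $G_0\rhd B_0$. In particular, we may assume that $\Phi^{(k)}(G)\cap\Phi^{(k)}(B)=\emptyset$ for one fixed $k$. We use induction on $k$, for all smooth families at once.

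*Case $k=1$.* Fix $a$ and $b$. If $\Phi(a)\ne\Phi(b)$, take neighborhoods with disjoint images and let $O$ be the complement of $\Phi(B_0)$.

Otherwise, the tangent planes at $a$ and $b$ are different. Using a common complement of these planes, choose affine coordinates $(u,z)\in\mathbb R^{d-m}\times\mathbb R^m$, centered at $\Phi(a)$, in which they are $\{u=0\}$ and $\{u=\Theta z\}$. As $\Theta\ne0$, we can arrange that $\Theta_{11}=2$. By the inverse function theorem, $(y,z\circ\Phi)$ is a chart near $a$ and a chart near $b$. In these charts, denote the $u_1$-component of $\Phi$ by $h^a(y,z)$ and $h^b(y,z)$. Take $G_0=Y_a\times D$ and $B_0=Y_b\times\overline D$, with $Y_a$ open, $Y_b$ compact and $D$ an open ball, so small that

$$|\partial_{z_1}h^a|\le1/2\ \text{ on }G_0,\qquad 1\le\partial_{z_1}h^b\le3\ \text{ on }B_0.$$

Let $W\subset G_0$ cover $K$. After splitting $K$ into finitely many compact pieces, we may assume that $W$ contains the product of $K$ with a closed ball. Translate $z$ so that the center of this ball is $0$.

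Let $E,\gamma$ be given by Lemma 3.1 for a number $\delta'>0$. Choose $\eta>0$ with $\eta\sum_{i\ge2}|\partial_{z_i}h^b|\le\gamma/4$ on $B_0$. For $r>0$ and $\tau\in[0,1]$, set

$$O_\tau:=\bigl\{(u,z):(u_1/r-\tau,\ z_1/r)\in E^{\gamma/2},\ \ |z_i|<\eta r\text{ for }i\ge2\bigr\}.$$

On $O_\tau$, the vector $\zeta=z/r$ is bounded independently of $r$ and $\tau$. Fix $r$ so small that, for all $\zeta$ within this bound, the point $r\zeta$ lies in the ball chosen above and

$$\bigl|h(y,r\zeta)/r-h(y,0)/r-\langle\nabla_zh(y,0),\zeta\rangle\bigr|<\gamma/4,\tag{3.3}$$

both for $h=h^a$, $y\in K$, and for $h=h^b$, $y\in Y_b$. In either case, write $\beta:=h(y,0)/r-\tau$ and $\theta:=\partial_{z_1}h(y,0)$.

For $y\in K$, Lemma 3.1(i) gives $\zeta_1$ with $(\beta+\theta\zeta_1,\zeta_1)\in E$. By (3.3), the point of $W$ with coordinates $y$ and $z=(r\zeta_1,0,\dots,0)$ is mapped into $O_\tau$. This is the first half of (3.2), for every $\tau$.

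If $(y,r\zeta)\in B_0$ is mapped into $O_\tau$, then (3.3) and the choice of $\eta$ give $(\beta+\theta\zeta_1,\zeta_1)\in E^\gamma$. Hence $\beta\in p_\theta(E^\gamma)$. For fixed $y$, Lemma 3.1(ii) shows that this happens for a set of $\tau$ of measure less than $\delta'$. By Fubini's theorem, some $\tau$ satisfies $|\pi(B_0\cap\Phi^{-1}(O_\tau))|\le\delta'|Y_b|$. Thus $G_0\rhd B_0$.

*Case $k>1$.* Let $W,K,\delta$ be given, and put $\Psi:=\Phi^{(1)}$. The induction hypothesis, applied to $\Psi$, gives an open set $O'$ such that

$$W':=W\cap\Psi^{-1}(O')\ \text{ covers }K,\qquad|\pi(B\cap\Psi^{-1}(O'))|<\delta/2.$$

The set $B':=B\setminus\Psi^{-1}(O')$ is compact, and $\Phi^{(1)}(W')\cap\Phi^{(1)}(B')=\emptyset$. Apply the case $k=1$ to $\Phi,W',B',K$ and $\delta/2$. The resulting set $O$ satisfies (3.2). □

We deduce a version of Nikodym's construction with restricted directions.

**Lemma 3.3.** *Let $V$ be a nonempty relatively open subset of a continuum in $\mathbb S$, and let $R\ge1$. There is an open set $N\subset X$ with $|N|<1/R$ such that every $x\in R\mathbb B$ admits $f\in V$ with*

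$$x+sf\in N\qquad\text{whenever }1/R\le|s|\le R.\tag{3.4}$$

*Proof.* Pick $e\in V$ and a continuum $\Gamma\subset V$ on which $\langle e,\cdot\rangle>1/2$. The map $f\mapsto f/\langle e,f\rangle$ is injective on $\Gamma$. So there is a unit vector $e'\perp e$ for which $\langle e',f\rangle/\langle e,f\rangle$ is not constant on $\Gamma$. The range of this ratio contains a bounded open interval $J\neq\emptyset$. Put $\Lambda x:=(\langle e',x\rangle,\langle e,x\rangle)$.

Consider the smooth family $\Phi(y,a):=(a,y_1-ay_2)$ on $\mathbb R^2\times\mathbb R$. The map $\Phi^{(1)}$ is injective, and $\Phi(\cdot,a)$ is constant on lines parallel to $(a,1)$. Cover the disc $\Lambda(R\mathbb B)$ by finitely many closed discs $K$ of radius $1/(8R)$. For each of them, let $K^+$ be the concentric open disc of radius $1/(4R)$, and put $K':=\Lambda(3R\mathbb B)\setminus K^+$.

By Lemma 3.2, $K^+\times J\rhd K'\times\overline J$. So there is an open set $O$ such that each $y\in K$ has $\Phi(y,a)\in O$ for some $a\in J$, while the open set

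$$N_K:=\{y\in\operatorname{int}K':\Phi(y,a)\in O\text{ for some }a\in J\}$$

has measure as small as we wish. We can therefore arrange that $N:=\operatorname{int}(3R\mathbb B)\cap\Lambda^{-1}(\bigcup_KN_K)$ has measure less than $1/R$.

Given $x\in R\mathbb B$, choose $K\ni\Lambda x$, a corresponding $a\in J$, and $f\in\Gamma$ with $\Lambda f$ parallel to $(a,1)$. If $1/R\le|s|\le R$, then $1/(2R)\le\|s\Lambda f\|\le R$. Hence $\Lambda(x+sf)\in N_K$, which proves (3.4). □

We now isolate the two properties of a typical set of directions on which the main theorem rests.

**Proposition 3.2.** *Let $M\subset\mathbb S$ be a continuum with a countable base $\mathcal U$ of relatively open sets. For typical $F\in\mathcal K(M)$, the following statements hold for every $U\in\mathcal U$ meeting $F$ and every integer $R\ge1$.*

(a) *There is an open set $N\subset X$ with $|N|<1/R$ such that every $x\in R\mathbb B$ satisfies (3.4) for some $f\in F\cap U$.*

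(b) *There is an open set $O\subset X$ such that every $(x,t)\in R\mathbb B\times[1/R,R]$ satisfies $x+tf\in O$ for some $f\in F\cap U$, and*

$$\bigl|R\mathbb B\cap\bigl(O-[0,R](F\setminus U)\bigr)\bigr|<1/R.\tag{3.5}$$

*Proof.* Fix $U$ and $R$. The sets meeting $U$ form an open subset of $\mathcal K(M)$, and the finite sets are dense in it. It is enough to show that, arbitrarily close to any finite $F_0$ meeting $U$, there is a nonempty open family of sets satisfying (a) and (b). The exceptional sets for the pair $(U,R)$ then form a nowhere dense family.

Let $V\subset U$ be a small relatively open neighborhood of a point of $F_0\cap U$. Let $N$ be given by Lemma 3.3. Write $F_0\setminus U=\{f_1,\dots,f_q\}$ and $Q:=R\mathbb B\times[1/R,R]$. We construct open sets $O_1,\dots,O_q$ such that each

$$W_i:=\{(x,t,f)\in Q\times V:x+tf\in O_1\cap\dots\cap O_i\}$$

covers $Q$, where the base space is $Y=Q$ and $W_0:=Q\times V$.

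Suppose that $W_{i-1}$ covers $Q$. By (C1), there are finitely many continua $\Gamma_l\subset V$ such that every $(x,t)\in Q$ has $\{(x,t)\}\times\Gamma_l\subset W_{i-1}$ for some $l$. No $\Gamma_l$ lies on a line. So, for each $l$, the vectors $\xi\in f_i^\perp$ with $\langle\xi,\cdot\rangle$ constant on $\Gamma_l$ form a proper subspace of $f_i^\perp$. Choose a unit vector $\xi\in f_i^\perp$ outside these finitely many subspaces.

There is $r>0$ such that all the sets $\langle\xi,x+t\Gamma_l\rangle$, $(x,t)\in Q$, are closed intervals of length at least $r$. They all meet $r\mathbb Z$. Consequently, for any $\gamma_i>0$, the choice

$$O_i:=\{w:d(\langle\xi,w\rangle;r\mathbb Z)<\gamma_i\}$$

makes $W_i$ cover $Q$. Take $\gamma_i$ so small that $|R\mathbb B\cap O_i^{\gamma_i}|<1/(qR)$. Since $O_i$ is invariant under translations along $f_i$,

$$O_i-[0,R]f'\subset O_i^{\gamma_i}\qquad\text{if }\|f'-f_i\|<\gamma_i/R.\tag{3.6}$$

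Set $O:=\bigcap_iO_i$, with $O:=X$ if $q=0$.

Condition (3.4) is open in $(x,f)$, and the condition $x+tf\in O$ is open in $(x,t,f)$. Apply (C1) to each of them. We obtain finitely many nonempty open sets $V_l\subset V$ such that (a) and the first part of (b) hold as soon as $F$ meets every $V_l$.

Add one point of each $V_l$ to $F_0$, and call the result $F_1$. Its distance from $F_0$ is at most $\operatorname{diam}V$. If $F$ is close enough to $F_1$, then $F$ meets every $V_l$, and each point of $F\setminus U$ lies within $\gamma_i/R$ of some $f_i$. Now (3.6) gives (3.5). □

The next result is the inductive step. Think of a triple $(x,t,f)$ as placing a target point at $x+tf$ for the use of $x$. For a set $W$ of such triples and an integer $j\ge1$, let $Z_j(W)$ be the set of all $y\in j\mathbb B$ such that

$$y+t'f'=x+tf\quad\text{and}\quad\|y-x\|\ge1/j\tag{3.7}$$

for some $(x,t,f)\in W$, $t'\in[0,j]$ and $f'\in F$.

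**Proposition 3.3.** *Let $F$ satisfy the conclusions of Proposition 3.2. Let $Q\subset X\times(0,\infty)$ be compact, and let $W\subset Q\times F$ cover $Q$. For every $j\ge1$, there is $W'\Subset W$ covering $Q$ with $|Z_j(W')|<2^{-j}$.*

*Proof.* By (C1), $W$ contains boxes $Q_i\times(F\cap U_i)$, $1\le i\le I$, whose union covers $Q$, where each $U_i\in\mathcal U$ meets $F$. Choose an integer $R\ge2j$ with $Q\subset R\mathbb B\times[1/R,R]$ and $I/R<2^{-j-1}$. Let $N$ be the union of the sets given by (a) for the pairs $(U_i,R)$. Then $|N|<2^{-j-1}$, and the triples in $W$ that satisfy (3.4) form a set $W_1$ covering $Q$.

Choose $W_2\Subset W_1$ covering $Q$. By compactness, there is $0<\eta<1/R$ such that

$$x+sf+\eta\mathbb B\subset N\qquad\text{for }(x,t,f)\in W_2,\ \ 1/R\le|s|\le R.\tag{3.8}$$

By (C1) again, $W_2$ contains boxes $Q_l'\times(F\cap U_l')$, $1\le l\le L$, whose union covers $Q$, where each $U_l'\in\mathcal U$ meets $F$ and has diameter less than $\eta/j$. Choose an integer $R'\ge R$ with $L/R'<2^{-j-1}$. Let $O_l$ be given by (b) for $(U_l',R')$. The set

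$$W':=\bigcup_{l=1}^L\{(x,t,f)\in Q_l'\times(F\cap U_l'):x+tf\in O_l\}$$

covers $Q$, and $W'\Subset W$.

Let $y\in Z_j(W')$, and let (3.7) hold with $(x,t,f)$ in the $l$-th member of this union. There are two cases.

*Case (i): $f'\notin U_l'$.* Then $y\in R'\mathbb B\cap\bigl(O_l-[0,R'](F\setminus U_l')\bigr)$. By (3.5), the union of these sets over $l$ has measure less than $2^{-j-1}$.

*Case (ii): $f'\in U_l'$.* Put $s:=t-t'$. Then

$$y=x+sf+t'(f-f'),\qquad\|t'(f-f')\|<\eta.$$

We have $|s|\le\max\{t,t'\}\le R$ and $|s|\ge1/j-\eta\ge1/R$. Hence $y\in N$ by (3.8).

Adding the two estimates completes the proof. □

We can now prove the main result.

**Theorem 3.1.** *Let $M\subset\mathbb S$ be a continuum, for instance $M=\mathbb S$. A typical $F\in\mathcal K(M)$ has the following properties.*

(i) *For every nonempty closed set $Q\subset X\times\mathbb R$ contained in $X\times(0,\infty)$, there is a target $\Omega$ such that*

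$$\{t:(x,t)\in Q\}\subset H_\Omega^F(x)\qquad\text{for every }x\in X,$$

*with equality for almost every $x$.*

(ii) *For every proper lower semicontinuous $g:X\to(0,\infty]$, there is a target $\Omega$ such that $T_\Omega^F\le g$ everywhere and $T_\Omega^F=g$ almost everywhere.*

*Proof.* Let $F$ be a Cantor set satisfying the conclusions of Proposition 3.2. Take $\kappa$ from (2.1) for two points of $F$.

Suppose first that $Q$ is compact. The set

$$W_0:=\{(x,t,f)\in Q\times F:\|x+tf\|>\kappa(\|x\|+t)\}$$

covers $Q$. Proposition 3.3 gives sets $W_j\Subset W_{j-1}$ covering $Q$, with $|Z_j(W_j)|<2^{-j}$. By (C2), $A:=\bigcap_jW_j$ is compact and projects onto $Q$. Hence the compact target

$$\Omega:=\{x+tf:(x,t,f)\in A\}$$

satisfies the inclusion in (i).

The sets $Z_j(A)$ increase with $j$, and $|Z_j(A)|<2^{-j}$. So their union $Z$ is null. Let $y\notin Z$ and $t'\in H_\Omega^F(y)$. Then $y+t'f'=x+tf$ for some $f'\in F$ and $(x,t,f)\in A$. If $y\ne x$, then $y\in Z_j(A)$ for large $j$, a contradiction. Thus $y=x$. Since $f$ and $f'$ are unit vectors, $t'=t$, and so $(y,t')\in Q$.

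For general $Q$, apply this construction to each nonempty compact set $Q\cap\{l\le\|x\|+t\le l+1\}$, $l=0,1,\dots$. The $l$-th target lies outside $\kappa l\mathbb B$. The union of these targets is therefore locally finite, hence closed, and it satisfies (i).

Assertion (ii) is (i) for the epigraph of $g$. □

**Example 3.1.** Take $g\equiv1$ in Theorem 3.1. Then $\Omega_r$ is null for every $r<1$, while $\Omega_1=X$. The distributional gradient of $T_\Omega^F$ is zero, although $T_\Omega^F(x+sf)\le T_\Omega^F(x)-s$ along every optimal segment. The two facts are compatible because every optimal segment immediately enters the null set $\{T_\Omega^F<1\}$. By Proposition 3.1, this cannot happen for a countable set of directions.

Level sets of positive volume also occur when the origin is interior to the dynamics, so that every direction is available.

**Corollary 3.1.** *For every $\varepsilon\in(0,1)$, there are a continuous function $r:\mathbb S\to[1-\varepsilon,1]$ and a compact target $\Omega'$ such that, for the star body $F':=\{s\,r(u)u:0\le s\le1,\ u\in\mathbb S\}$, the set $\{T_{\Omega'}^{F'}=1\}$ has positive measure.*

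*Proof.* Take $F$ and $\Omega$ from Example 3.1. Almost every point lies in $\Omega-F$. Hence there are compact sets $\Omega'\subset\Omega$ and $E\subset(\Omega'-F)\cap\{T_\Omega^F=1\}$, both of diameter less than $\varepsilon/2$, with $|E|>0$. The compact set $D:=\Omega'-E$ misses $[0,1)F$. It contains a unit vector, so $\|v\|>1-\varepsilon$ on $D$. Put

$$\omega_0(s):=\sup\bigl(\{0\}\cup\{1-\|v\|:v\in D,\ d(v/\|v\|;F)\le s\}\bigr).$$

This function is nondecreasing and bounded by $\varepsilon$. By compactness, it tends to $0$ as $s\downarrow0$. So $\omega(s):=s^{-1}\int_s^{2s}\omega_0$, with $\omega(0):=0$, is continuous and $\omega_0\le\omega\le\varepsilon$.

Set $r(u):=1-\omega(d(u;F))$. Since $F\subset F'$, we have $T_{\Omega'}^{F'}\le1$ on $E$. Since $r(v/\|v\|)\le\|v\|$ on $D$, we also have $T_{\Omega'}^{F'}\ge1$ on $E$. □

We turn to smooth sets of directions. The geometric point is that a nonconvex smooth cone has an open part on which its Taylor series determines its vertex.

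**Lemma 3.4.** *Let $F$ be a compact connected $C^\infty$ submanifold of $\mathbb S$ without boundary, with $\operatorname{cone}F$ not convex. Put $C:=(\operatorname{cone}F)\setminus\{0\}$ and $\Phi(x,c):=x+c$ on $X\times C$. Then $\Phi$ is a smooth family. Moreover, there is a nonempty open set $C_0\subset C$, invariant under positive dilations, with the following property: if $a\in X\times C_0$, $b\in X\times C$ and $\Phi^{(k)}(a)=\Phi^{(k)}(b)$ for all $k$, then $a=b$.*

*Proof.* The set $F$ is not a point, a great sphere or $\mathbb S$. Hence $m:=\dim C$ satisfies $2\le m<n$, and $\Phi$ is a smooth family.

Let $\nu(c)$ be the orthogonal projection onto the normal space of $C$ at $c$. Let $L_k(c)$ be the space of vectors $v\in X$ such that the map $\nu(\cdot)v$ and its derivatives up to order $k$ vanish at $c$. These spaces decrease with $k$ and are unchanged by positive dilations of $c$. Their dimensions are upper semicontinuous in $c$. Differentiating the identity $\nu\,\tilde v=0$ for tangent fields $\tilde v$ shows that $L_1(c)$ is the kernel of the second fundamental form of $C$. Thus

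$$L_1(f)=\mathbb Rf\oplus\Delta(f),\qquad f\in F.$$

Let $U$ be the open set where $\dim L_1$ is least. Choose $k\ge1$ and $c_0\in U$ that minimize $\dim L_k(c_0)$ among all such pairs. On a connected coordinate neighborhood $U_0\subset U$ of $c_0$, we have $L_k=L_{k+1}$, and these spaces form a smooth bundle. A smooth local section $v(c)$ satisfies $(\partial^\alpha\nu)v=0$ for $|\alpha|\le k+1$. Differentiation gives $(\partial^\alpha\nu)\partial_iv=0$ for $|\alpha|\le k$. So derivatives of sections are sections, and $L_k(c)$ is a fixed subspace $L$ for $c\in U_0$.

We claim that $L=\{0\}$. Suppose that $0\ne v\in L$. If $\dim L_1=1$ on $U$, then $U_0\subset\mathbb Rv$, contrary to $m\ge2$. Otherwise, the completeness theorem applies. For $c\in U_0$, it shows that the great sphere $L_1(c)\cap\mathbb S$ lies in $F\cap U$ and that $L_1$ is constant on it. Therefore $v\in U$ and

$$c\in L_1(c)=L_1(v)\qquad\text{for every }c\in U_0.$$

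Thus the least dimension of $L_1$ is $m$. The second fundamental form then vanishes identically, and $F$ is a great sphere. This contradiction proves the claim.

Set $C_0:=\{c:L_k(c)=\{0\}\}$. Let $a=(x,c)$ and $b=(x',c')$ be as in the statement. Near their common point, the cones $x+C$ and $x'+C$ are graphs $u=h(z)$ and $u=\tilde h(z)$ with the same Taylor series. Write $x=(x_u,x_z)$ and $x'=(x_u',x_z')$. The ray from the vertex is tangent to a cone, so

$$h(z)-x_u=Dh(z)(z-x_z),\qquad\tilde h(z)-x_u'=D\tilde h(z)(z-x_z').$$

Put $v:=x'-x$. Subtracting the two identities, we see that $v_u-Dh(z)v_z$ vanishes to infinite order at the common point. Since $(Dh(z)v_z,v_z)$ is tangent to the first graph, $\nu(\cdot)v$ vanishes to infinite order at $c$. Hence $v\in L_k(c)=\{0\}$, and $a=b$. □

**Theorem 3.2.** *Let $F$ be a compact connected $C^\infty$ submanifold of $\mathbb S$ without boundary. The following statements are equivalent.*

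(i) *$\operatorname{cone}F$ is not convex.*

(ii) *For every proper lower semicontinuous $g:X\to[0,\infty]$ and every $\varepsilon>0$, there is a target $\Omega$ with $g\le T_\Omega^F\le g+\varepsilon$ almost everywhere.*

(iii) *There are a target $\Omega$ and a null set $S\subset(0,\infty)$ such that $T_\Omega^F(x)\in S$ for almost every $x\in X$.*

*When they hold, the upper bound in* (ii) *can be achieved everywhere.*

*Proof.* Suppose that $\operatorname{cone}F$ is convex. Proposition 3.1 excludes (iii). If $1\le T_\Omega^F\le5/4$ almost everywhere, then (3.1) with $s=1$ shows that countably many translates of the null set $\{T_\Omega^F<1\}$ cover almost all of $X$. This is impossible, so (ii) fails as well.

Now assume (i), and use the notation of Lemma 3.4. Let $G\subset X\times C_0$ cover a nonempty compact set $K$. We claim that there is a compact set $A\subset G$ such that $\pi(A)=K$, the set $\{\|c\|:(x,c)\in A\}$ is null, and almost every $y\in X$ satisfies

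$$c\in C,\quad y+c\in\Phi(A)\quad\Longrightarrow\quad(y,c)\in A.\tag{3.9}$$

Let $D_j$ be increasing compact sets with union $X\times C$, and put $W_1:=G$. Given $W_j\subset G$ covering $K$, put $B_j:=D_j\setminus W_j$. Lemmas 3.2 and 3.4 give $W_j\rhd B_j$. Choose $O_j$ as in (3.2), with $\delta=2^{-j}$. By (C1), there is $W_{j+1}\Subset W_j\cap\Phi^{-1}(O_j)$ covering $K$ such that

$$\pi(W_{j+1})\subset K^{1/j},\qquad\bigl|\{\|c\|:(x,c)\in W_{j+1}\}\bigr|<1/j.$$

The second condition is obtained by shrinking the finitely many sets $U_i$ in (C1). By (C2), $A:=\bigcap_jW_j$ is compact and has the first two properties in the claim.

By the Borel–Cantelli lemma, almost every $y$ lies outside $\pi(B_j\cap\Phi^{-1}(O_j))$ for all large $j$. For such a point, suppose that $c\in C$ and $y+c\in\Phi(A)$. Since $\Phi(A)\subset O_j$, we get $(y,c)\in D_j\setminus B_j\subset W_j$ for all large $j$. This proves (3.9).

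Let $g$ and $\varepsilon$ be given, and put $\eta:=\varepsilon/2$. Take $\kappa$ from (2.1) for two unit vectors in $C_0$. For integers $i,l\ge0$, set

$$K_{il}:=\{x:g(x)\le i\eta,\ \ l\le\|x\|\le l+1\},$$

$$G_i:=\{(x,c)\in X\times C_0:i\eta<\|c\|<(i+1)\eta,\ \ \|x+c\|>\kappa(\|x\|+\|c\|)\}.$$

Each $K_{il}$ is compact and is covered by $G_i$. Let $A_{il}$ be given by the claim, with $A_{il}:=\emptyset$ if $K_{il}$ is empty. Points of $\Phi(A_{il})$ have norm greater than $\kappa(l+i\eta)$, so $\Omega:=\bigcup_{i,l}\Phi(A_{il})$ is closed. The set

$$S:=\bigcup_{i,l}\{\|c\|:(x,c)\in A_{il}\}$$

is null.

If $g(x)<\infty$, then the index $i=\lceil g(x)/\eta\rceil$ gives $T_\Omega^F(x)<(i+1)\eta\le g(x)+\varepsilon$. By (3.9), there is a null set $Z$ such that, for $y\notin Z$, every positive hitting time of $y$ belongs to $S$ and exceeds $g(y)$.

It remains to exclude the hitting time $0$. Choose $t\in(0,\infty)\setminus S$ and $f\in F$. Then $\Omega-tf\subset Z$, so $\Omega$ is null. This proves (ii), with the upper bound everywhere. The choice $g\equiv1$ proves (iii). □

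The following example shows that $\varepsilon$ cannot in general be removed from Theorem 3.2.

**Example 3.2.** Let $X=\mathbb R^3$ and $F=\{f\in\mathbb S:f_3=1/\sqrt2\}$. By Theorem 3.2, for every $\varepsilon>0$ there is a target with $1\le T_\Omega^F\le1+\varepsilon$ almost everywhere. However, no target has $T_\Omega^F=1$ almost everywhere.

Indeed, $\Omega-F$ would then have positive measure. Since $F$ is a smooth curve, $\Omega$ would have Hausdorff dimension at least $2$. Choose a compact set $\Omega'\subset\Omega\cap\{a\le w_3\le a+0.1\}$ of dimension greater than $1$. For $b\in[a-0.3,a-0.2]$, the section of $\{T_\Omega^F<1\}$ at height $b$ contains the circles with centers $(w_1,w_2)$ and radii $w_3-b$, for $w\in\Omega'$. Wolff [22] proved that a union of circles has positive area if their center–radius pairs form a compact set of Hausdorff dimension greater than $1$. Fubini's theorem now gives $|\{T_\Omega^F<1\}|>0$, a contradiction.

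By Theorem 3.1, equality does become possible after passing to a typical compact subset of this same circle.

**Remark 3.1.** (i) The function $r$ in Corollary 3.1 cannot be Lipschitz. If it were, $T_{\Omega'}^{F'}$ would be Lipschitz, and its gradient would vanish almost everywhere on the level set. But decrease along an optimal segment forces the gradient to be nonzero at every differentiability point outside the target.

(ii) Proposition 3.1 and Theorems 3.1 and 3.2 do not classify all compact sets of directions. We do not know a geometric characterization of the sets $F$ for which Theorem 3.1(ii) holds.
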